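# Optimal online kernel regression at the cost of gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online kernel regression with the square loss on arbitrary data sequences. Gradient descent is cheap but only guarantees a regret of order $\sqrt n$. Ridge forecasters have optimal regret, but their known approximations for general kernels take time polynomial in the effective dimension at each round. We show that, for every bounded kernel, the optimal regret can be reached in expectation with polylogarithmically many operations per round, amortized. The only operations on functions are those of gradient descent: evaluating a function at a data point, and adding a multiple of a kernel section to it.

Any fast method for kernel sums therefore becomes a fast method with optimal regret. In fixed dimension, this gives polylogarithmic time per round for all sums and products of Gaussian, Matérn and rational quadratic kernels, even when the effective dimension is polynomial in $n$. We also prove that randomization is necessary. With the same budget, deterministic forecasters suffer regret nearly $\sqrt n$ on problems where ours has regret nearly $n^{1/4}$.

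## 1 Introduction

Two families of algorithms are used for kernel regression on a data stream. First-order methods profit directly from sparse features and fast summation schemes, but their guarantees do not improve with the smoothness of the kernel. Second-order methods exploit smoothness optimally, but they solve a linear system at every round. This paper obtains the regret of the second family at the price of the first.

At each round $t=1,\dots,n$, the forecaster observes $x_t\in\mathcal X$, predicts $\hat y_t$, and then observes $y_t\in[-B,B]$. The sequence is arbitrary and does not depend on the random choices of the forecaster. The regret against a function $f$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$ is
$$R_n(f):=\sum_{t=1}^n(y_t-\hat y_t)^2-\sum_{t=1}^n\big(y_t-f(x_t)\big)^2 .$$

**Previous work.** Kernel gradient descent [5] has regret $O(\sqrt n)$. The forecaster of Vovk [2] and of Azoury and Warmuth [3] has a kernel version [4], called Kernel-AWV, which satisfies
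$$R_n(f)\le\lambda\|f\|^2+B^2D(\lambda),\qquad D(\lambda):=\log\det(\mathrm{Id}+K/\lambda), \tag{1}$$
where $K$ is the kernel matrix. This bound is essentially optimal [1, 23], but each round costs $O(n^2)$.

Calandriello, Lazaric and Valko [6, 7] lowered the cost by sketching, at the expense of a larger regret. The closest work to ours is that of Jézéquel, Gaillard and Rudi [1], who ask how cheaply (1) itself can be obtained. Their algorithm PKAWV restricts Kernel-AWV to a subspace. It costs $(\log n)^{2d}$ per round for the Gaussian kernel on a ball of $\mathbb R^d$. Under a capacity condition with exponent $\gamma$, it costs $n^{4\gamma/(1-\gamma^2)}$, which improves on $n^2$ only for $\gamma<\sqrt2-1$. Li and Liao [8] reach the same regret in sublinear time and space when the eigenvalues decay polynomially with degree $1/\gamma\ge10$.

These methods, like the sketched Newton methods of [9], pay at every round for the size of a subspace or sketch. Faster algorithms are known for related problems: stochastic gradient descent on i.i.d. data [11], sparse factorization of elliptic Green's functions on evenly spread points [12], and dynamic least squares to constant relative accuracy [10]. They do not give (1) on arbitrary sequences.

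**Contributions and outline of the paper.** Section 2 defines first-order forecasters, which access the inputs only through the two operations of gradient descent. Section 3 presents such a forecaster, FO-AWV. It matches (1) up to a factor arbitrarily close to one (Theorem 2). A version without tuning has optimal regret and uses $O(\log^8n)$ operations per round, for every kernel and every sequence (Theorem 3). This cost contains no term that depends on the dimension or on the effective dimension.

Section 3.1 converts operation counts into running times, which Table 1 summarizes. Section 3.2 shows that no deterministic first-order forecaster can do the same.

| Kernel | Algorithm | Regret | Time per round |
|---|---|---|---|
| General, capacity exponent $\gamma$ | Gradient descent | $\sqrt n$ | $n$ |
| | PKAWV, $\gamma<\sqrt2-1$ | $n^{\gamma/(1+\gamma)}$ | $n^{4\gamma/(1-\gamma^2)}$ |
| | FO-AWV, all $\gamma$ | $n^{\gamma/(1+\gamma)}$ | $n$ |
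| Kernels of Proposition 5, capacity exponent $\gamma$ | FO-AWV | $n^{\gamma/(1+\gamma)}$ | $\operatorname{polylog}n$ |
| $\exp(-\lVert x-x'\rVert_1)$ on $[0,1]^d$ | Kernel-AWV | $n^{1/3+o(1)}$ | $n^2$ |
| | FO-AWV | $n^{1/3+o(1)}$ | $\operatorname{polylog}n$ |
| $M$-sparse features in $\mathbb R^p$ | AWV | $\Lambda_n$ | $p^2$ |
| | FO-AWV | $\Lambda_n$ | $M$ |

*Table 1: Regret and time, up to logarithmic factors. The optimal rate $\Lambda_n$ is defined in (2).*

Several ingredients are borrowed. Rare updates triggered by leverage scores come from the bandit literature [13, 14]. We solve linear systems by randomized coordinate descent [15, 16] and remove the bias by random truncation [17]. Uniform subsamples are used to overestimate leverage scores in [18, 19], and iterative bounds are compared with a random threshold in [20].

The two main new steps are a random correction that recovers the whole cost of rare updates, and an exact leverage-score coin whose expected cost scales with its probability of success.

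Our regret bounds hold in expectation, and our costs are expected and amortized. We do not prove high-probability bounds, or bounds against an adversary that reacts to the predictions. The powers of $\log n$ are not optimized, and we report no experiments.

**Notations.** We assume $n\ge10$ and set $L:=\lceil\log_2n\rceil$. For a positive operator $A$, we write $\|g\|_A^2=\langle g,Ag\rangle$. The order on symmetric operators is $\preceq$. The cost per round is the expected total cost divided by $n$.

## 2 Background

**Kernels.** Let $k$ be a positive semidefinite kernel, scaled so that $k(x,x)\le1$. Write $\phi_t=k(x_t,\cdot)\in\mathcal H$, so that $f(x_t)=\langle f,\phi_t\rangle$ and $K_{st}=\langle\phi_s,\phi_t\rangle$. The effective dimension is $d_{\rm eff}(\lambda)=\operatorname{Tr}\big(K(K+\lambda\,\mathrm{Id})^{-1}\big)$. The *capacity condition* with exponent $\gamma\in(0,1]$ requires $d_{\rm eff}(\lambda)\le(n/\lambda)^\gamma$ for all $\lambda>0$.

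**Optimal regret for Kernel-AWV.** When $\|f\|$ and $B$ are constants, the best value of (1) is of order
$$\Lambda_n:=\inf_{\lambda>0}\{\lambda+D(\lambda)\}. \tag{2}$$

**Proposition 1.** *Under the capacity condition, $\Lambda_n\le(1+1/\gamma)\,n^{\gamma/(1+\gamma)}$.*

Indeed, $D(\lambda)=\int_\lambda^\infty d_{\rm eff}(u)\,du/u\le(n/\lambda)^\gamma/\gamma$ (see for instance [24]), and one takes $\lambda=n^{\gamma/(1+\gamma)}$. This is the optimal rate under the capacity condition [1].

**First-order forecasters.** A *register* holds a function $g\in\mathcal H$ and is created with value $0$. For any round $s$ whose input has been revealed, the forecaster may perform

- an *addition* $g\leftarrow g+c\,\phi_s$, with $c\in\mathbb R$;
- an *evaluation*, which returns $g(x_s)$.

A forecaster is *first-order* if it has no other access to the inputs. An *operation* is an addition, an evaluation, the creation of a register, or a scalar step (real arithmetic, or drawing a uniform or geometric variable). There is no operation that adds two registers or takes their inner product. Gradient descent uses one evaluation and one addition per round.

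## 3 Online kernel regression with first-order operations

FO-AWV has two parameters, $\varepsilon\in[1/n,1/10]$ and $\lambda\ge Q$, where
$$Q:=\frac{16L^3}{\varepsilon},\qquad \rho:=\frac1{\varepsilon\lambda},\qquad \beta_h:=1+2\varepsilon-\frac{\varepsilon(h+1)}L\quad(0\le h<L).$$
Time is cut into epochs. During an epoch, a function $w$ and a set $S$ of past rounds are frozen. Initially $w=0$ and $S=\emptyset$. They define
$$A=\lambda\Big(\mathrm{Id}+\varepsilon\sum_{s\in S}\phi_s\otimes\phi_s\Big),\quad r_t=y_t-w(x_t),\quad \ell_t=\|\phi_t\|^2_{A^{-1}},\quad q_t=\max\{Q\ell_t,1/n\}.$$
For a set $I$ of rounds, let $g_I=\sum_{s\in I}r_s\phi_s$.

The algorithm never computes $A$, $\ell_t$ or $q_t$. It calls two routines, described in Appendix F, with fresh randomness each time. The routine $\mathrm{Coin}(t)$ returns a Bernoulli variable with parameter $q_t$. The routine $\mathrm{Solve}(g)$ returns a random function $u$ such that
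$$\mathbb Eu=A^{-1}g,\qquad \mathbb E\|u\|_A^2\le(1+\varepsilon)\|g\|^2_{A^{-1}}. \tag{3}$$

Suppose the current epoch started at round $a$. The *blocks of height* $h\in\{0,\dots,L\}$ are the sets $\{t\le n:\ j2^h\le t-a<(j+1)2^h\}$, for $j\ge0$. A *pair* $(I,I')$ of height $h<L$ consists of the left and right blocks of height $h$ that make up a block of height $h+1$.

Each pair has its own array of independent variables $\zeta_{s,i}=\mathrm{Coin}(s)$, for $s\in I'$ and $i\ge0$, which are drawn only when needed. Its weight at round $t\in I'$ is
$$W_{I',t}=\chi_tG_t,\qquad \chi_t=\max_{s\in I',\,s\le t}\zeta_{s,0},\qquad G_t=\min\Big\{i\ge1:\max_{s\in I',\,s\le t}\zeta_{s,i}=1\Big\}. \tag{4}$$
This weight has mean one, and it is usually zero when the $q_s$ in $I'$ have a small sum.

> **Algorithm FO-AWV.** At round $t$:
> 1. Receive $x_t$ and draw $\xi_t=\mathrm{Coin}(t)$.
> 2. Compute $\delta_t=\sum\beta_hW_{I',t}\,u_I(x_t)$. The sum is over the at most $L$ pairs $(I,I')$ with $t\in I'$, and $h$ is the height of the pair. The function $u_I=\mathrm{Solve}(g_I)$ is computed once, the first time its weight is nonzero.
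> 3. Predict $\hat y_t=\big(1-(1+4\varepsilon)\xi_t/Q\big)\big(w(x_t)+\delta_t\big)$ and receive $y_t$.
> 4. If $\xi_t=1$ or $t=n$, end the epoch $\mathcal E=\{a,\dots,t\}$. Insert each round of $\mathcal E$ into $S$ independently with probability $\rho$. Then, with the new $A$, set $w\leftarrow w+\mathrm{Solve}(g_{\mathcal E})$.

Freezing $w$ during an epoch costs $\|g_{\mathcal E}\|_{A^{-1}}^2$ in regret, whereas (1) only allows for the diagonal terms of this square. The cross term of a pair $(I,I')$ can be recovered by adding $A^{-1}g_I$ to the predictor during $I'$. Step 2 does this for a small random fraction of the pairs and reweights them.

The resulting variance can be much larger than the target regret. It is, however, a small multiple of $\|g_I\|^2_{A^{-1}}$, which is the very quantity recovered by the pairs inside $I$. Giving the lower pairs slightly larger coefficients $\beta_h$ therefore pays for it.

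**Theorem 2.** *For every kernel, every sequence in $(\mathcal X\times[-B,B])^n$ and every $f\in\mathcal H$, FO-AWV satisfies*
$$\mathbb ER_n(f)\le\lambda\|f\|^2+(1+6\varepsilon)B^2D(\lambda)+\varepsilon B^2 .$$
*It is first-order and uses $O\big(L^5+L^7D(\lambda)/(\varepsilon^2\lambda)\big)$ operations per round.*

When $\lambda$ balances the two terms of (1), the ratio $D(\lambda)/\lambda$ equals $\|f\|^2/B^2$, so it does not grow with $n$. The tuning can also be removed. Fix $\varepsilon=1/10$. For $i=0,1,\dots$, run a fresh copy of FO-AWV with $\lambda_i=2^iQ$ for $Q\lambda_i$ epochs, then move to the next copy. We call this *FO-AWV with doubling*. It needs to know only $n$.

**Theorem 3.** *For every kernel, every sequence in $(\mathcal X\times[-B,B])^n$ and every $f\in\mathcal H$, FO-AWV with doubling satisfies*
$$\mathbb ER_n(f)\le42\,\big(\|f\|^2+B^2\big)\max\{\Lambda_n,\,16L^3\}.$$
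*It is first-order and uses $O(L^8)$ operations per round, with an absolute constant.*

Both results follow from Theorem 11, which is stated and proved in Appendix B.

### 3.1 Learning with sparse expansions

For a general kernel, a register can be stored as at most $n$ coefficients. Theorem 3 then gives the optimal regret with $O(nL^8)$ kernel evaluations and arithmetic steps per round, for every $\gamma$. This improves the exponent of [1] whenever $\gamma>\sqrt5-2$.

The gain is much larger for structured kernels. Say that $k$ has an *$(M,\tau)$-expansion* if there are maps $a,b$ from $\mathcal X$ to real sequences such that
$$|k(x,x')-a(x)^\top b(x')|\le\tau\qquad\text{for all }x,x'\in\mathcal X,$$
where $a(x)$ and $b(x)$ have at most $M$ nonzero entries, which can be listed in time $O(M)$. The total number of coordinates is unrestricted, so $M$ may be far below the effective dimension. Times are measured on a real RAM with elementary functions and rounding.

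**Corollary 4.** *If $k$ has an $(M,n^{-2})$-expansion, there is a forecaster with*
$$\mathbb ER_n(f)=O\big((\|f\|^2+B^2)(\Lambda_n+L^3)\big)\qquad\text{for all }f\in\mathcal H$$
*that takes time $O\big(ML^8\log(nM)\big)$ per round.*

Call a bounded kernel *log-sparse* if it has an $(M,\tau)$-expansion with $M\le\operatorname{polylog}(1/\tau)$ for all small $\tau$. For these kernels, Corollary 4 gives polylogarithmic time per round.

**Proposition 5.** *Fix $d$. The Gaussian, Matérn and rational quadratic kernels on $\mathbb R^d$ are log-sparse, for any bandwidth and any fixed order. So is every bounded kernel with explicit $O(1)$-sparse features. The class is closed under sums, products, positive multiples, and composition with input maps computable in constant time.*

This covers additive, ANOVA, tensor-product, periodic and warped kernels built from these blocks. Tensor products are of particular interest, because the exponent of their regret does not depend on $d$.

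**Corollary 6.** *Let $k$ be the product of $d$ one-dimensional Matérn kernels of order $\nu>0$ on $[0,1]^d$, with $d$ and $\nu$ fixed. An expected regret of $(\|f\|^2+B^2)\,n^{1/(2\nu+2)+o(1)}$ is achievable in time $\operatorname{polylog}n$ per round.*

The case $\nu=1/2$ is $k(x,x')=e^{-\|x-x'\|_1}$. It corresponds to $\gamma\approx1/2$, where the bound of [1] does not improve on $n^2$.

### 3.2 Deterministic forecasters

The next result counts only evaluations. All other computation is free.

**Theorem 7.** *Let $d$ be a multiple of $4$, $n\ge d^2$ and $1\le N\le d/8$. Consider the linear kernel on the unit sphere of $\mathbb R^d$, and a deterministic first-order forecaster that always makes at most $Nn$ evaluations. There are a sequence with $y_t\in\{-1,1\}$ and a function with $\|f\|\le1$ such that*
$$R_n(f)\ge\min\Big\{\frac{\sqrt n}2,\ \frac{d^2}{128N}\Big\}.$$

Here $\Lambda_n=O(d\log n)$. For $n=d^4$, Theorem 3 gives regret $O(n^{1/4}\log n)$. A deterministic forecaster with the same budget has regret at least $\sqrt n/\operatorname{polylog}n$, which is essentially that of gradient descent. To reach $O(d\log n)$, it needs $\Omega(d/\log n)$ evaluations per round.

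## References

[1] R. Jézéquel, P. Gaillard, A. Rudi. Efficient online learning with kernels for adversarial large scale problems. NeurIPS, 2019.

[2] V. Vovk. Competitive on-line statistics. International Statistical Review, 2001.

[3] K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning, 2001.

[4] A. Gammerman, Y. Kalnishkan, V. Vovk. On-line prediction with kernels and the complexity approximation principle. UAI, 2004.

[5] J. Kivinen, A. Smola, R. Williamson. Online learning with kernels. IEEE Trans. Signal Processing, 2004.

[6] D. Calandriello, A. Lazaric, M. Valko. Second-order kernel online convex optimization with adaptive sketching. ICML, 2017.

[7] D. Calandriello, A. Lazaric, M. Valko. Efficient second-order online kernel learning with adaptive embedding. NeurIPS, 2017.

[8] J. Li, S. Liao. Nearly optimal algorithms with sublinear computational complexity for online kernel regression. ICML, 2023.

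[9] H. Luo, A. Agarwal, N. Cesa-Bianchi, J. Langford. Efficient second order online learning by sketching. NeurIPS, 2016.

[10] S. Jiang, B. Peng, O. Weinstein. The complexity of dynamic least-squares regression. FOCS, 2023.

[11] A. Dieuleveut, F. Bach. Nonparametric stochastic approximation with large step-sizes. Annals of Statistics, 2016.

[12] F. Schäfer, M. Katzfuss, H. Owhadi. Sparse Cholesky factorization by Kullback–Leibler minimization. SIAM J. Sci. Comput., 2021.

[13] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[14] D. Calandriello, L. Carratino, A. Lazaric, M. Valko, L. Rosasco. Near-linear time Gaussian process optimization with adaptive batching and resparsification. ICML, 2020.

[15] D. Leventhal, A. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. Math. Oper. Res., 2010.

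[16] S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. JMLR, 2013.

[17] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

[18] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

[19] A. Rudi, D. Calandriello, L. Carratino, L. Rosasco. On fast leverage score sampling and optimal learning. NeurIPS, 2018.

[20] C. Li, S. Sra, S. Jegelka. Gaussian quadrature for matrix inverse forms with applications. ICML, 2016.

[21] L. Greengard, J. Strain. The fast Gauss transform. SIAM J. Sci. Stat. Comput., 1991.

[22] L. N. Trefethen, J. A. C. Weideman. The exponentially convergent trapezoidal rule. SIAM Review, 2014.

[23] D. Baby, H. Hasson, Y. Wang. Dynamic regret for strongly adaptive methods and optimality of online KRR. arXiv:2111.11550.

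[24] D. Janz, A. Akhavan, A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450.

[25] N. Aronszajn. Theory of reproducing kernels. Trans. AMS, 1950.

---

# Supplementary material

- Appendix A fixes notations and states three lemmas on the random routines.
- Appendix B states and proves the main theorem.
- Appendices C, D and E prove the results of Sections 3, 3.1 and 3.2.
- Appendix F implements the routines and proves the three lemmas.

## A Notations and relevant equations

Projecting $f$ onto the span of $\phi_1,\dots,\phi_n$ preserves its values and does not increase its norm. We may therefore assume that $\mathcal H$ is finite-dimensional.

To analyze an epoch, we condition on everything before its first round $a$. Then $w$ and $A$ are fixed. Since the data are fixed, so are $r_t$, $\ell_t$ and $q_t$ for all $a\le t\le n$, whether or not the epoch lasts until $t$. As $\ell_t\le1/\lambda\le1/Q$,
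$$Q\ell_t\le q_t\le1,\qquad q_t\le Q\ell_t+1/n .$$

Let $\eta_t$ be the Bernoulli$(\rho)$ variable that decides whether $t$ is inserted into $S$. We regard all the $\xi_t$, $\eta_t$, $\zeta_{s,i}$ and $u_I$ as drawn, even those that are never used. They are independent. In particular, $\delta_t$ is defined for all $t\ge a$, and $\delta_t$, $\xi_t$ and the event $\{t\in\mathcal E\}$ are independent.

Set $\pi_t=\mathbb P(t\in\mathcal E)=\prod_{s=a}^{t-1}(1-q_s)$. By telescoping, for every $b\ge a$,
$$\sum_{t\ge b}\pi_tq_t\le\pi_b. \tag{5}$$
For a right block $I'$ with first round $b$, let $p_t=1-\prod_{s=b}^t(1-q_s)$, with $p_{b-1}=0$. Then
$$\pi_tq_t=\pi_b(p_t-p_{t-1}),\qquad \sum_{t\in I'}\frac{p_t-p_{t-1}}{p_t}\le1+\log\frac1{p_b}\le2L. \tag{6}$$
The inequalities use $1-x\le\log(1/x)$ and $p_b\ge1/n$.

**Lemma 8.** *Given a register $g$, $\mathrm{Solve}(g)$ satisfies (3) and takes $O((1+|S|)L)$ operations in expectation. Its output has the form $(g-\sum_{s\in S}c_s\phi_s)/\lambda$, with explicit coefficients $c_s$.*

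**Lemma 9.** *$\mathrm{Coin}(t)$ returns $1$ with probability exactly $q_t$ and takes $O((1+q_t|S|)L^2)$ operations in expectation.*

**Lemma 10.** *The weights (4) satisfy $\mathbb EW_{I',t}=1$ and $\mathbb EW_{I',t}^2\le2/p_t$. They can be maintained online, up to any given round, with an expected number $O(L)$ of calls to $\mathrm{Coin}(s)$ for each $s\in I'$ up to that round.*

## B Main theorem (statement and proof)

**Theorem 11.** *Start FO-AWV at a given round, with $w=0$ and $S=\emptyset$. Stop it after round $n$ or after a prescribed number of epochs, whichever comes first. Let $\mathcal T$ be the set of rounds played, and let $\Sigma=\mathbb E\sum_{t\in\mathcal T}\xi_t=\mathbb E\sum_{t\in\mathcal T}q_t$. Then:*

*(i) for all $f\in\mathcal H$, $\ \mathbb E\sum_{t\in\mathcal T}\big[(y_t-\hat y_t)^2-(y_t-f(x_t))^2\big]\le\lambda\|f\|^2+(1+4\varepsilon)B^2\,\Sigma/Q$;*

*(ii) $\Sigma\le1+QD(\lambda)/(1-\varepsilon)$;*

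*(iii) the expected number of operations is $O\big(nL^5+nL^4\,\Sigma/(\varepsilon\lambda)\big)$.*

*Proof.* Consider one epoch, with the conventions of Appendix A. Let $w^+$ and $A^+$ be the values after step 4. Define
$$V_h=\mathbb E\sum_{I\text{ block of height }h}\|g_{I\cap\mathcal E}\|^2_{A^{-1}} .$$
In particular, $V_0=\sum_t\pi_t\ell_tr_t^2$ and $V_L=\mathbb E\|g_{\mathcal E}\|_{A^{-1}}^2$.

**Part 1. Regret of the frozen function.** Apply (3) given $\mathcal E$ and $A^+$, and use $A^+\succeq A$. This gives
$$\mathbb E\|w^+-f\|^2_{A^+}\le\mathbb E\|w-f\|^2_{A^+}+2\,\mathbb E\langle g_{\mathcal E},w-f\rangle+(1+\varepsilon)V_L .$$
Let $z_t=w(x_t)-f(x_t)$. Since $A^+=A+\rho^{-1}\sum_{t\in\mathcal E}\eta_t\,\phi_t\otimes\phi_t$, the first two terms add up to
$$\|w-f\|_A^2+\sum_t\pi_t(z_t^2+2r_tz_t).$$
Moreover, $z_t^2+2r_tz_t=(y_t-f(x_t))^2-r_t^2$. Hence
$$\sum_t\pi_t\big[r_t^2-(y_t-f(x_t))^2\big]\le\|w-f\|_A^2-\mathbb E\|w^+-f\|^2_{A^+}+(1+\varepsilon)V_L. \tag{7}$$

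**Part 2. Mean of the correction.** If $I'$ meets $\mathcal E$, then $I\subset\mathcal E$. Expanding the squares in $V_{h+1}$ therefore gives
$$V_{h+1}-V_h=2\sum_{(I,I')\text{ of height }h}\ \sum_{t\in I'}\pi_tr_t\langle A^{-1}g_I,\phi_t\rangle .$$
By (3) and Lemma 10, $\mathbb E[W_{I',t}u_I(x_t)]=\langle A^{-1}g_I,\phi_t\rangle$. Summing by parts,
$$2\sum_t\pi_tr_t\,\mathbb E\delta_t=\sum_{h<L}\beta_h(V_{h+1}-V_h)=(1+\varepsilon)V_L+\frac\varepsilon L\sum_{h<L}V_h-(1+2\varepsilon)V_0. \tag{8}$$

**Part 3. Second moment of the correction.** Fix a pair $(I,I')$ with $I'$ nonempty, and let $b$ be the first round of $I'$. By Cauchy–Schwarz, $u_I(x_t)^2\le\ell_t\|u_I\|_A^2$. Using (3), Lemma 10 and (6),
$$\sum_{t\in I'}\pi_t\,\mathbb E\big[W_{I',t}^2u_I(x_t)^2\big]\le\frac{2(1+\varepsilon)}Q\|g_I\|_{A^{-1}}^2\sum_{t\in I'}\frac{\pi_tq_t}{p_t}\le\frac{4(1+\varepsilon)L}Q\,\pi_b\|g_I\|^2_{A^{-1}} .$$
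We have $\pi_b\|g_I\|_{A^{-1}}^2\le\mathbb E\|g_{I\cap\mathcal E}\|^2_{A^{-1}}$, because $b\in\mathcal E$ implies $I\subset\mathcal E$. The sum defining $\delta_t$ has at most $L$ terms, and $(1+\varepsilon)\beta_h^2\le2$. Therefore
$$\sum_t\pi_t\,\mathbb E\delta_t^2\le\frac{8L^2}Q\sum_{h<L}V_h=\frac{\varepsilon}{2L}\sum_{h<L}V_h. \tag{9}$$

**Part 4. Proof of (i).** Let $\theta_t=(1+4\varepsilon)\xi_t/Q\in[0,1]$. Then $y_t-\hat y_t=(1-\theta_t)(r_t-\delta_t)+\theta_ty_t$, so by convexity
$$(y_t-\hat y_t)^2\le(1-\theta_t)(r_t-\delta_t)^2+\theta_tB^2 .$$
The mean $\bar\theta_t=(1+4\varepsilon)q_t/Q$ satisfies $\bar\theta_t\le\varepsilon$ and $(1-\varepsilon)\bar\theta_t\ge(1+2\varepsilon)\ell_t$. Together with $(r-\delta)^2\ge(1-\varepsilon)r^2-\delta^2/\varepsilon$, this yields
$$(1-\bar\theta_t)(r_t-\delta_t)^2\le r_t^2-2r_t\delta_t+2\delta_t^2-(1+2\varepsilon)\ell_tr_t^2 .$$
Take expectations, multiply by $\pi_t$, sum over $t$, and insert (8) and (9). The terms $(1+2\varepsilon)V_0$ and $\frac\varepsilon L\sum_{h<L}V_h$ cancel, leaving
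$$\mathbb E\sum_{t\in\mathcal E}(y_t-\hat y_t)^2\le\sum_t\pi_tr_t^2-(1+\varepsilon)V_L+B^2\sum_t\pi_t\bar\theta_t .$$
Adding (7) cancels $V_L$:
$$\mathbb E\sum_{t\in\mathcal E}\big[(y_t-\hat y_t)^2-(y_t-f(x_t))^2\big]\le\|w-f\|_A^2-\mathbb E\|w^+-f\|_{A^+}^2+\frac{(1+4\varepsilon)B^2}Q\,\mathbb E\sum_{t\in\mathcal E}q_t .$$
By induction, this inequality also shows that $\|w-f\|_A^2$ is integrable at every epoch. There are at most $n$ epochs, and whether an epoch takes place is known at its start. We may thus take total expectations and telescope. The initial value is $\lambda\|f\|^2$, which proves (i).

**Part 5. Proof of (ii).** In one epoch, let $X=\rho^{-1}\sum_{t\in\mathcal E}\eta_t\ell_t$, so that $\mathbb EX=\sum_t\pi_t\ell_t$. By $\ell_t/\rho\le\varepsilon$ and (5),
$$\mathbb EX^2=\sum_t\frac{\pi_t\ell_t^2}\rho+2\sum_s\ell_s\sum_{t>s}\pi_t\ell_t\le\Big(\varepsilon+\frac2Q\Big)\mathbb EX\le2\varepsilon\,\mathbb EX .$$
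Since $\det(\mathrm{Id}+P)\ge1+\operatorname{Tr}P$ for $P\succeq0$,
$$\mathbb E\log\frac{\det A^+}{\det A}\ge\mathbb E\log(1+X)\ge\mathbb E\big[X-X^2/2\big]\ge(1-\varepsilon)\,\mathbb E\sum_{t\in\mathcal E}\ell_t .$$
We may draw $\eta_1,\dots,\eta_n$ at the outset and reveal each one when it is used. The final operator is then at most $\lambda\,\mathrm{Id}+\rho^{-1}\sum_{t\le n}\eta_t\,\phi_t\otimes\phi_t$, whose mean is $\lambda\,\mathrm{Id}+\sum_{t\le n}\phi_t\otimes\phi_t$. Summing over epochs and using the concavity of $\log\det$,
$$(1-\varepsilon)\,\mathbb E\sum_{t\in\mathcal T}\ell_t\le D(\lambda).$$
Now (ii) follows from $q_t\le Q\ell_t+1/n$.

**Part 6. Proof of (iii).** An epoch has four sources of cost.

- Maintaining the registers $g_I$ and evaluating $w$ and the available $u_I$ takes $O(L)$ operations per round.
- By Lemma 10, $\mathrm{Coin}(t)$ is called $O(L^2)$ times in expectation for each $t\in\mathcal E$. Each call is decided before its own randomness is drawn. By Lemma 9, these calls cost $O\big(L^4\sum_t\pi_t(1+q_t|S|)\big)$ in expectation.
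- Given $\mathcal E$, a pair calls Solve with probability at most $\sum_{t\in I'\cap\mathcal E}q_t$. By Lemma 8, these calls cost $O\big(L^2(1+|S|)\sum_t\pi_tq_t\big)$ in expectation.
- Step 4 costs $O(|\mathcal E|+(1+|S^+|)L)$ in expectation, where $S^+$ is the new set. Indeed, the output of Solve is added to $w$ one term at a time.

Let $\bar m=\sum_{t\le n}\eta_t$, which bounds $|S|$ at all times. Let $Z$ be the number of epochs plus $\sum_{t\in\mathcal T}q_t$. Then $Z\le2n$ and $\mathbb EZ\le1+2\Sigma$, and the total expected cost is $O\big(L^4(n+\mathbb E[\bar mZ])\big)$.

Chernoff's bound gives $\mathbb P(\bar m\ge x)\le2^{-x}$ for $x\ge6\rho n$. Taking $x=6\rho n+2L$,
$$\mathbb E[\bar mZ]\le6\rho n(1+2\Sigma)+4nL+2 .$$
Since $\rho=1/(\varepsilon\lambda)\le1$, this proves (iii). ∎

## C Proofs of Section 3

### C.1 Proof of Theorem 2

Apply Theorem 11 to the whole sequence and substitute (ii) into (i) and (iii). The constants follow from $(1+4\varepsilon)/(1-\varepsilon)\le1+6\varepsilon$ and $(1+4\varepsilon)/Q\le\varepsilon$. ∎

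### C.2 Proof of Theorem 3

Here $Q=160L^3$. Condition on the past at the start of copy $i$ and apply Theorem 11. The stopping rule gives $\Sigma\le Q\lambda_i$. The copy therefore has expected regret at most $\lambda_i(\|f\|^2+1.4B^2)$ and expected cost $O(nL^7)$. Every copy except the last runs for at least $2^i$ rounds, so there are $O(L)$ copies. This proves the bound on the cost.

Let $i_0$ be the first index with $\lambda_{i_0}\ge5\Lambda_n$. Then $\lambda_{i_0}\le10\max\{\Lambda_n,16L^3\}$. For $i\ge i_0$, the infimum in (2) may be restricted to $\lambda\le\lambda_i$. As $D$ is nonincreasing, $D(\lambda_i)\le\Lambda_n\le\lambda_i/5$.

By (ii) and Markov's inequality, such a copy is followed by another with conditional probability at most
$$\frac{\Sigma}{Q\lambda_i}\le\frac1{Q^2}+\frac{10}{9}\cdot\frac15\le\frac14 .$$
The expected sum of the $\lambda_i$ over the copies that start is thus at most
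$$\sum_{i<i_0}\lambda_i+\lambda_{i_0}\sum_{j\ge0}2^j4^{-j}\le3\lambda_{i_0}.$$
Multiplying by $\|f\|^2+1.4B^2$ concludes the proof. ∎

## D Proofs of Section 3.1

### D.1 Proof of Corollary 4

Define the symmetric matrix
$$\tilde K_{st}=\tfrac12\big(a(x_s)^\top b(x_t)+b(x_s)^\top a(x_t)\big)+\tfrac1n\mathbf 1_{s=t}.$$
A matrix with entries bounded by $n^{-2}$ has norm at most $1/n$. Hence $K\preceq\tilde K\preceq K+\frac2n\mathrm{Id}$. In particular, $\tilde K/2$ is the Gram matrix of vectors of norm at most one. We apply Theorem 3 to these vectors.

A register with coefficients $c_s$ is stored as three sparse sequences in balanced search trees: $(c_s)_s$, $\sum_sc_sa(x_s)$ and $\sum_sc_sb(x_s)$. Additions and evaluations are then exact and take time $O(M\log(nM))$.

For $f\in\mathcal H$, the vector $F=(f(x_t))_t$ satisfies $FF^\top\preceq\|f\|^2K\preceq2\|f\|^2(\tilde K/2)$. So $F$ is the vector of values of a function with squared norm at most $2\|f\|^2$ in the new space.

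Finally, $\log\det(\mathrm{Id}+\tilde K/(2\lambda))\le D(\lambda)+1/\lambda$. Replacing $\lambda$ by $\lambda+1$ in (2) shows that the new value of $\Lambda_n$ is at most $\Lambda_n+2$. ∎

### D.2 Proof of Proposition 5

*Closure.* For a sum, concatenate the two expansions. For a product, take their tensor product: the sparsities multiply, and the error is $O(\tau)$ because the kernels are bounded. Multiples and input maps are immediate, and explicit features give an exact expansion.

*Gaussian kernel.* By closure, it suffices to treat $e^{-(x-x')^2/2}$ on $\mathbb R$. We use the Taylor basis $e_j(u)=u^je^{-u^2/2}/\sqrt{j!}$, as in [1], recentered on each cell as in the fast Gauss transform [21]. For every integer $c$,
$$e^{-(x-x')^2/2}=\sum_{j\ge0}e_j(x-c)\,e_j(x'-c),\qquad\sum_{j\ge0}e_j(u)^2=1 .$$
For $c\in\mathbb Z$ and $0\le j<p$, set
$$a(x)_{c,j}=\mathbf 1_{c=\lfloor x\rfloor}\,e_j(x-c),\qquad b(x')_{c,j}=\mathbf 1_{|x'-c|\le p}\,e_j(x'-c).$$
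If $|x'-\lfloor x\rfloor|\le p$, the error is at most $(\sum_{j\ge p}1/j!)^{1/2}$ by Cauchy–Schwarz. Otherwise it is at most $e^{-(p-1)^2/2}$. So $p=O(\log(1/\tau))$ suffices, with sparsity $O(p^2)$. Rescaling the input gives the same sparsity for every bandwidth.

*Matérn and rational quadratic kernels.* Let $r$ be the rescaled distance and $\nu$ the order. These kernels equal $\Gamma(\nu)^{-1}\int_{\mathbb R}F_r(v)\,dv$, where respectively
$$F_r(v)=\exp\big(\nu v-e^v-r^2e^{-v}/4\big)\quad\text{and}\quad F_r(v)=\exp\big(\nu v-e^v-r^2e^v\big).$$
On the strip $|\operatorname{Im}v|<1$, both functions are analytic and bounded by $\exp(\nu\operatorname{Re}v-\cos(1)e^{\operatorname{Re}v})$, uniformly in $r$.

We use [22, Theorem 5.1]. Suppose $F$ is analytic on this strip, tends to zero uniformly at infinity, and has $L^1$ norm at most $C$ on every horizontal line. Then $|h\sum_{j\in\mathbb Z}F(jh)-\int F|\le2C/(e^{2\pi/h}-1)$.

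Take $1/h$ of order $\log(1/\tau)$ and keep the nodes with $|jh|=O(\log(1/\tau))$. The kernel is then uniformly within $\tau$ of a positive combination of $O(\log^2(1/\tau))$ Gaussian kernels, with bounded total weight. It remains to concatenate their expansions. ∎

### D.3 Proof of Corollary 6

The running time follows from Corollary 4 and Proposition 5, so we only need to bound $\Lambda_n$.

Let $s=\nu+1/2$. The RKHS of the one-dimensional Matérn kernel $k_\nu$ on $[0,1]$ consists of the restrictions of functions in $H^s(\mathbb R)$. After multiplication by a smooth cutoff, these are also restrictions of $2\pi$-periodic $H^s$ functions. By Aronszajn's inclusion theorem [25], an inclusion of RKHSs implies domination of their kernels up to a constant. Hence, for some $C$, the kernel
$$C\sum_{j\in\mathbb Z}(1+j^2)^{-s}e^{\mathrm ij(x-x')}-k_\nu(x,x')$$
is positive semidefinite on $[0,1]$.

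By the Schur product theorem, $K\preceq\sum_{j\in\mathbb Z^d}\sigma_jv_jv_j^*$, where $\sigma_j=C^d\prod_i(1+j_i^2)^{-s}$ and $\|v_j\|^2=n$. The map $P\mapsto\log\det(\mathrm{Id}+P)$ is increasing and subadditive on positive matrices. Also, $\log(1+x)\le x^\gamma/\gamma$ for $\gamma\in(0,1]$. Therefore
$$D(\lambda)\le\gamma^{-1}(n/\lambda)^\gamma\sum_j\sigma_j^\gamma .$$
The series converges for every $\gamma>1/(2s)$. Thus $\Lambda_n\le n^{1/(2s+1)+o(1)}$. ∎

## E Proof of Section 3.2 (Theorem 7)

Let $m=d/4$ and $\tau=\lfloor m/(2N)\rfloor$, so that $\tau\ge1$ and $m/(4N)\le\tau\le m$. Write $\mathbb R^d=U\oplus V$ as an orthogonal sum of two spaces of dimension $2m$.

We build the sequence by simulating the forecaster. Labels are always chosen with $y_t\hat y_t\le0$, so its total loss is at least $n$. Evaluations made after a label is revealed are counted in the next round.

**Stages.** The simulation proceeds in stages of at most $\tau$ rounds. Inputs of earlier stages are *old* and already fixed. Inputs of the current stage are *new* and not yet fixed.

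We answer each evaluation $\langle g,x_s\rangle$ as if the new inputs were orthonormal and orthogonal to all old ones. We also record one vector: the old part of $g$ if $x_s$ is new, and $x_s$ itself if it is old. Let $Z$ be the span of the vectors recorded during the stage. All the answers are correct provided that the new inputs are eventually chosen orthonormal in $Z^\perp$.

A stage is *interrupted* if the forecaster requests an $(m+1)$-th evaluation, or if the sequence ends before the stage has $\tau$ rounds. At that point $\dim(U\cap Z^\perp)\ge m\ge\tau$. We fix the new inputs to be orthonormal in $U\cap Z^\perp$, and answer truthfully until the end of the current round.

Otherwise the stage is *complete* after $\tau$ rounds, with label vector $y\in\{-1,1\}^\tau$. Since $\dim(V\cap Z^\perp)\ge m$, we can pick a unit vector $v\in V\cap Z^\perp$ orthogonal to those picked in the last $m-1$ complete stages. We choose its sign so that it has a nonnegative inner product with the sum of all the vectors $v$ picked earlier.

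Next, pick $u_t\in U\cap Z^\perp$ with Gram matrix $\mathrm{Id}-yy^\top/\tau\succeq0$, and set
$$x_t=u_t+\tau^{-1/2}y_tv .$$
These inputs are orthonormal and lie in $Z^\perp$. The simulation is therefore a true run of the forecaster on a fixed sequence.

**Counting.** At most $Nn/m$ stages are interrupted by an evaluation, and they cover at most $n/2$ rounds. The last stage covers at most $\tau\le n/4$ rounds. So the number $P$ of complete stages satisfies $P\tau\ge n/4$, and in particular $P\ge m$.

**The comparator.** Let $v_1,\dots,v_P$ be the chosen vectors and $\bar v$ their sum. The choice of signs gives $\|\bar v\|\ge\sqrt P$. Take $f=\theta\bar v/\|\bar v\|$ with $\theta=\min\{1,\frac m2\sqrt{\tau/P}\}$.

This function predicts $0$ on interrupted stages. On the $j$-th complete stage, its loss is $\tau-2\sqrt\tau\langle f,v_j\rangle+\langle f,v_j\rangle^2$. Any $m$ consecutive $v_j$ are orthonormal, so
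$$\sum_j\langle f,v_j\rangle^2\le\theta^2\lceil P/m\rceil\le2\theta^2P/m\le\theta\sqrt{\tau P}.$$
Therefore
$$R_n(f)\ge\theta\sqrt{\tau P}=\min\Big\{\sqrt{\tau P},\frac{m\tau}2\Big\}\ge\min\Big\{\frac{\sqrt n}2,\frac{d^2}{128N}\Big\}.\qquad∎$$

## F Efficient implementation of FO-AWV

### F.1 Coordinate descent

Let $\psi_s=\sqrt\varepsilon\,\phi_s$. Take $S'\subset S$ of size $m\ge1$, and let $\Psi:\mathbb R^{S'}\to\mathcal H$ have columns $\psi_s$. Set $T=\mathrm{Id}+\Psi\Psi^*$ and $G=\mathrm{Id}+\Psi^*\Psi$. Both have spectrum in $[1,m+1]$. For $g\in\mathcal H$, define
$$F(\alpha)=\|g-\Psi\alpha\|^2+\|\alpha\|^2,\qquad \Delta=\Psi^*(g-\Psi\alpha)-\alpha .$$
The minimizer $\alpha^*=G^{-1}\Psi^*g$ satisfies $g-\Psi\alpha^*=T^{-1}g$, and the minimum is $F^*=\langle g,T^{-1}g\rangle$. Moreover, $F(\alpha)-F^*=\|\alpha-\alpha^*\|_G^2=\Delta^\top G^{-1}\Delta$. Hence
$$\frac{\|\Delta\|^2}{m+1}\le F(\alpha)-F^*\le\|\Delta\|^2. \tag{10}$$

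A *step* draws $s$ uniformly in $S'$ and adds $\Delta_s/2$ to $\alpha_s$. With $\Psi\alpha$ kept in a register, it takes $O(1)$ operations. It changes $F$ by $-\Delta_s^2+G_{ss}\Delta_s^2/4\le-\Delta_s^2/2$. By (10), after $N$ steps from $\alpha=0$,
$$\mathbb E[F(\alpha)-F^*]\le e^{-N/(2m)}\|g\|^2. \tag{11}$$

### F.2 The routine Solve: proof of Lemma 8

If $S=\emptyset$, return $g/\lambda$. Otherwise take $S'=S$, so that $A=\lambda T$. Let $z^*=T^{-1}g$. For $z=g-\Psi\alpha$,
$$\|z-z^*\|_T^2=(\alpha-\alpha^*)^\top(G-\mathrm{Id})G(\alpha-\alpha^*)\le m\,(F(\alpha)-F^*).$$
Also, $\|g\|^2\le(m+1)\|z^*\|_T^2$.

Let $\varepsilon_0=\varepsilon/20$ and $N=\lceil2m\log((n+1)^2/\varepsilon_0)\rceil=O(mL)$. For $j\ge0$, let $z_j$ be the value of $z$ after $(j+1)N$ steps. By (11),
$$\mathbb E\|z_j-z^*\|_T^2\le\varepsilon_0^{\,j+1}\|z^*\|_T^2 .$$
Draw an independent $J\ge1$ with $\mathbb P(J=j)=2^{-j}$, and return
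$$u=\tilde z/\lambda,\qquad\tilde z=z_0+2^J(z_J-z_{J-1}).$$
This has the required form and takes $3N$ steps in expectation. Its error satisfies
$$\mathbb E\|\tilde z-z^*\|_T^2\le\Big(2\varepsilon_0+2\sum_{j\ge1}2^j\cdot4\varepsilon_0^j\Big)\|z^*\|_T^2\le\varepsilon\|z^*\|_T^2 .$$
By telescoping, $\mathbb E\tilde z=\lim_j\mathbb Ez_j=z^*$. Thus $\mathbb Eu=A^{-1}g$ and
$$\mathbb E\|u\|_A^2\le(1+\varepsilon)\|z^*\|_T^2/\lambda=(1+\varepsilon)\|g\|_{A^{-1}}^2.\qquad∎$$

### F.3 The routine Coin: proof of Lemma 9

For $S'\subset S$, let $v(S')=\langle\phi_t,(\mathrm{Id}+\sum_{s\in S'}\psi_s\otimes\psi_s)^{-1}\phi_t\rangle$. Then $v(S')\ge v(S)=\lambda\ell_t$.

**Subsampling.** If $S'$ keeps each element of $S$ independently with probability $p$, then
$$\mathbb E\,v(S')\le\frac2p\,v(S). \tag{12}$$
To see this, let $P\succeq\mathrm{Id}$, $\|\psi\|\le1$, $c=\langle\psi,P^{-1}\psi\rangle\le1$ and $R=P^{-1}\psi\otimes P^{-1}\psi$. For a Bernoulli$(p)$ variable $\eta$, the Sherman–Morrison formula gives
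$$\mathbb E(P+\eta\,\psi\otimes\psi)^{-1}=P^{-1}-\frac p{1+c}R\ \preceq\ P^{-1}-\frac{p/2}{1+pc/2}R=\Big(P+\frac p2\psi\otimes\psi\Big)^{-1}.$$
Applying this to one element of $S$ at a time bounds the expected inverse by $(\mathrm{Id}+\frac p2\sum_{s\in S}\psi_s\otimes\psi_s)^{-1}$. This implies (12).

**The routine.** Draw $U$ uniformly in $[0,1]$, and return $1$ if $U\le1/n$. Otherwise set $\vartheta=\lambda U/Q$ and $J=\lceil\log_2(|S|+1)\rceil$. For $j=0,\dots,J$:

1. Draw a fresh subsample $S_j\subset S$ with probability $2^{j-J}$. With geometric skips, this takes $O(1+|S_j|)$ operations.
2. Decide whether $v(S_j)<\vartheta$. If so, return $0$.

If no stage returns $0$, return $1$. Since $S_J=S$ and $v(S_j)\ge v(S)$, the output is almost surely $\mathbf 1_{U\le q_t}$.

**Deciding a comparison.** If $S_j=\emptyset$, compute $v(S_j)=\|\phi_t\|^2$ with one addition and one evaluation. Otherwise run coordinate descent on $S_j$ with $g=\phi_t$, in sweeps of $|S_j|$ steps.

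After each sweep, compute $\Delta$ and $F(\alpha)$. This takes $O(|S_j|)$ operations, because $z=\phi_t-\Psi\alpha$ satisfies $\|z\|^2=z(x_t)-\sum_s\alpha_s\langle z,\psi_s\rangle$. By (10), $v(S_j)\in[F(\alpha)-\|\Delta\|^2,F(\alpha)]$. Stop as soon as $\vartheta$ is outside this interval.

**Cost.** Let $N_j$ be the number of sweeps that stage $j$ would need if it were run. The variable $\vartheta=\lambda U/Q$ has density $Q/\lambda\le1$ and is independent of the iterates. By (10) and (11), for $i\ge1$,
$$\mathbb P(N_j>i\mid S_j)\le(n+1)e^{-i/2}.$$
Let $\Omega_j$ be the event that stage $j$ is reached. It is independent of $S_j$. Using the last bound for $i\ge4\log(n+1)$ gives
$$\mathbb E[\mathbf 1_{\Omega_j}(1+N_j)\mid S_j]=O\big(L\,\mathbb P(\Omega_j)+1/n\big).$$
Since $\mathbb E|S_j|\le2^j$ and $|S_j|\le n$, stage $j$ has expected cost $O(2^jL\,\mathbb P(\Omega_j)+1)$.

For $j\ge1$, (12) gives
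$$\mathbb P(\Omega_j)\le\mathbb P\big(\vartheta\le v(S_{j-1})\big)\le\frac Q\lambda\,\mathbb E\,v(S_{j-1})\le2^{J-j+2}q_t .$$
Hence $2^j\,\mathbb P(\Omega_j)\le8q_t(|S|+1)$. Stage $0$ costs $O(L)$. Summing over the $O(L)$ stages proves the lemma. ∎

### F.4 The weights: proof of Lemma 10

In (4), $\chi_t$ is Bernoulli with parameter $p_t$, and $G_t$ is an independent geometric variable with the same parameter. So $\mathbb EW_{I',t}=1$ and $\mathbb EW_{I',t}^2=(2-p_t)/p_t\le2/p_t$.

Let $b$ be the first round of $I'$. The weights are maintained in three phases.

1. While $\chi$ is zero, draw only $\zeta_{t,0}$ at round $t$. This makes at most one call to each $\mathrm{Coin}(s)$.
2. At the first round $t$ with $\chi_t=1$, draw the rows $(\zeta_{s,i})_{b\le s\le t}$ for $i=1,2,\dots$ until one contains a $1$. This determines $G_t$. The phase occurs at round $t$ with probability $p_t-p_{t-1}$, and then uses $1/p_t$ rows in expectation. By (6), it makes at most $2L$ calls to each $\mathrm{Coin}(s)$ in expectation.
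3. At each later round $s$, draw $\zeta_{s,i}$ for $1\le i<G_{s-1}$, which determines $G_s$. The expected number of calls to $\mathrm{Coin}(s)$ in this phase is at most $\mathbb E[\chi_{s-1}G_{s-1}]=1$.

In total, each $\mathrm{Coin}(s)$ is called at most $2L+2$ times in expectation. ∎
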